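# Bayesian Exploration Revisited: A Short Proof by Partition Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian Exploration, a principal learns an unknown state by recommending actions to successive groups of agents who play a game, and every recommendation must be incentive-compatible. Mansour, Slivkins, Syrgkanis and Wu showed that a polynomial-time policy has constant regret under deterministic utilities and logarithmic regret under stochastic utilities.

We give a short, self-contained proof of both theorems. The principal keeps a partition of the states, and splits a cell whenever some incentive-compatible recommendation can do so. Once no cell can be split, a single induction shows that no incentive-compatible policy can learn more. The argument needs no theory of explorable actions and no comparison of information structures. It also corrects the explicit constant in the deterministic theorem and removes from it a factor quadratic in the number of joint actions.

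## 1 Introduction

A recommendation service learns only from the actions its users take, and users take only those recommendations that serve their own interest. Some facts may therefore stay out of reach forever, and the natural goal is to compete with the best policy that users would follow. Mansour, Slivkins, Syrgkanis and Wu (2022), henceforth MSSW, showed that this goal can be met even when the users of each round interact in a game. This paper gives a simpler proof of their results.

**Motivating example.** Take one agent per round, two actions, and four equally likely states, with the following utilities for some $0<\varepsilon<1/4$.

| | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ |
|---|---|---|---|---|
| action 1 | $1/2$ | $1/2$ | $3/4$ | $3/4$ |
| action 2 | $1/2+\varepsilon$ | $1/2-\varepsilon$ | $1$ | $0$ |

The first agent accepts only action 1, which separates $\{\theta_1,\theta_2\}$ from $\{\theta_3,\theta_4\}$. On the first pair the two actions tie, so the principal can try action 2 there and split that pair. The gain from action 2 in state $\theta_1$ then pays for an occasional trial on the second pair. At each stage the principal's knowledge is a partition of the states, and progress means splitting a cell.

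**Results and techniques.** We prove both regret theorems of MSSW for any number of agents, any finite prior and any reward function, with polynomial running time.

The incentives and the reward in a round depend only on the distribution of the recommendation given the state, which we call the *rule* of that round. We call a partition *closed* if no incentive-compatible rule that is constant on its cells plays an action that distinguishes two states of the current cell. The proof has two steps.

1. For a closed partition, every rule of every incentive-compatible policy is constant on the cells. One linear program therefore bounds the benchmark.
2. A partition that is not closed can be refined with certainty in a fixed number of rounds. There are fewer refinements than states.

Stochastic utilities need only Hoeffding's inequality and one perturbation estimate in addition.

The original proof compares the principal's information with the random history of an arbitrary competing policy. For this it develops a single-round game with general signals, an informativeness order on coupled signals, and two monotonicity lemmas. It then builds policies of maximal support, composes them as subroutines, and proves that they reach every explorable action. Step 1 removes the need for this machinery, because it only compares a policy with *itself* in two states.

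## 2 Related Work

Incentivized exploration goes back to Kremer, Mansour and Perry (2014) and Che and Hörner (2018). For one agent per round, Mansour, Slivkins and Syrgkanis (2020) treat stochastic rewards. The model and the two theorems considered here are due to MSSW. All references to their statements are to the arXiv version of April 2021.

We keep several ideas from MSSW:

- exploring in phases of fixed length;
- maximizing the probability of an action by a linear program;
- making exploration certain without changing the distribution of any one round;
- rounding empirical means to the nearest state, and absorbing the errors by an incentive margin.

Obedient rules are Bayes correlated equilibria (Bergemann and Morris, 2016). Lemma 4.3 is systematic sampling (Madow, 1949). Refining a partition until no experiment splits a cell is a classical method in automata theory (Moore, 1956). Our contribution is Lemma 4.2 and the proof organized around it.

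**Subsequent work.** The closest later proof we know is by Immorlica, Mao, Slivkins and Wu (2019), for one agent per round with heterogeneous types. It retains explorable sets, maximal-support policies and monotonicity in information, which it handles through conditional mutual information. Their rounding procedure gives the same guarantee as Lemma 4.3.

Cohen and Mansour (2019) coordinate exploration through one uniform random variable, for a special family of priors. Sellke and Slivkins (2021) study independent priors, and Chakarov, Cohen and Srebro (2026) study agents with outside information. These works also have one agent per round.

## 3 Bayesian Exploration: model and results

A state $\theta_0$ is drawn once from a known prior $\psi$ on a finite set $\Theta$. We discard states of probability zero and put $\psi_{\min}=\min_\theta\psi(\theta)$. In each round $n$ new agents arrive, with finite action sets $A_1,\dots,A_n$. Let $A=A_1\times\dots\times A_n$. The agents' utilities $u_i$ and the principal's reward $f$ form a known table
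$$U(a,\theta)=\big(u_1(a,\theta),\dots,u_n(a,\theta),f(a,\theta)\big)\in[0,1]^{n+1}.$$
The tuple $(A,\Theta,\psi,U)$ is the *utility structure*.

In round $t$, a policy $\pi$ recommends a joint action $\pi^t\in A$, of which agent $i$ sees only $\pi^t_i$. The recommendation is a function of the *history* $H_t$. This consists of a random seed independent of $\theta_0$, together with all earlier recommendations and observations. Probabilities are computed under the assumption that recommendations are followed. With *deterministic utilities*, the principal observes $U(\pi^t,\theta_0)$.

**Definition 3.1.** For $\delta\ge0$, a policy is *$\delta$-BIC* if
$$\mathbb E\big[u_i(\pi^t,\theta_0)-u_i((b',\pi^t_{-i}),\theta_0)\ \big|\ \pi^t_i=b\big]\ge\delta$$
for all $t\in\mathbb N$, all $i$, and all distinct $b,b'\in A_i$ with $\Pr[\pi_i^t=b]>0$. A $0$-BIC policy is called *Bayesian incentive-compatible* (BIC).

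**Stochastic utilities.** In this version, playing $a$ in state $\theta$ yields an independent sample from a distribution on $[0,1]^{n+1}$ with mean $U(a,\theta)$. As in MSSW, this distribution is determined by the vector $U(a,\theta)$. Deterministic utilities are a special case.

**Computational model.** The input is the utility structure, given as a table. Following MSSW, arithmetic operations and uniform draws from $[0,1)$ take unit time, and linear programs are solved in polynomial time. The coefficients of our programs come directly from the input, so for rational input the last convention is Khachiyan's theorem (1979).

### 3.1 Statement of the main results

The total reward and the benchmark are
$$\mathrm{REW}(\pi)=\sum_{t=1}^T\mathbb E f(\pi^t,\theta_0),\qquad \mathrm{OPT}_\delta=\sup\big\{\mathbb E f(\pi^t,\theta_0):\ t\in\mathbb N,\ \pi\text{ is }\delta\text{-BIC}\big\},$$
where $\sup\emptyset=0$. The next two statements are Theorems 3.2 and 3.3 of MSSW.

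**Theorem 3.2.** *Under deterministic utilities, some BIC policy $\pi$ satisfies*
$$T\cdot\mathrm{OPT}_0-\mathrm{REW}(\pi)\le C\quad\text{for all }T,$$
*with $C$ determined by the utility structure. Each round takes time polynomial in the input size.*

**Theorem 3.3.** *Under stochastic utilities, for every $\delta>0$ and $T\ge2$, some BIC policy $\pi$ satisfies*
$$T\cdot\mathrm{OPT}_\delta-\mathrm{REW}(\pi)\le C_\delta\log T,$$
*with $C_\delta$ determined by the utility structure and $\delta$. Each round takes time polynomial in the input size, and the policy does not need to know the noise distributions.*

### 3.2 Discussion of the constants

Our explicit bounds are (2) and (3) below. MSSW also give explicit bounds, in footnotes to their theorems, and both need a correction.

Their deterministic constant is $|A|^2|\Theta|/p^*_{\rm sig}$, where $p^*_{\rm sig}$ is a minimum over the first $|A|$ phases of their procedure. That procedure can need more phases, and then the printed constant can be unattainable. Let $q^*$ be the same minimum over all the phases needed. We obtain
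$$C\le(|\Theta|-1)\lceil1/q^*\rceil,$$
which implies their bound whenever $|A|$ phases suffice.

Their stochastic formula uses a separation parameter that ignores $f$, although two states may differ in $f$ alone. Our bound (3) includes $f$ in this parameter. It has no factor $|A|^2$, but it has $\psi_{\min}$ inside the logarithm.

Appendix A proves the comparison and gives the two counterexamples. The proofs of Theorems 3.2 and 3.3 do not use it.

## 4 Tools

Fix $\delta\ge0$. This section applies to both kinds of utilities.

### 4.1 Rules: a single round of Bayesian Exploration

A *rule* $x$ assigns to each state $\theta$ a distribution $x_\theta$ on $A$. Write
$$\bar x(a)=\sum_\theta\psi(\theta)x_\theta(a),\qquad F(x)=\sum_{\theta,a}\psi(\theta)x_\theta(a)f(a,\theta).$$
The rule is *$\delta$-obedient* if, for all $i$ and all distinct $b,b'\in A_i$,
$$\sum_{a:\,a_i=b}\ \sum_\theta\psi(\theta)x_\theta(a)\big[u_i(a,\theta)-u_i((b',a_{-i}),\theta)\big]\ \ge\ \delta\sum_{a:\,a_i=b}\bar x(a).\tag{1}$$

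The rule of a policy in round $t$ is $y^t_\theta(a)=\Pr[\pi^t=a\mid\theta_0=\theta]$, and the expected reward in that round is $F(y^t)$. Multiplying the inequality in Definition 3.1 by $\Pr[\pi^t_i=b]$ shows that the policy is $\delta$-BIC exactly when every $y^t$ is $\delta$-obedient.

For a partition $P$ of $\Theta$, let $K_\delta(P)$ be the polytope of $\delta$-obedient rules that are constant on each cell of $P$. We write $x_B$ for the value of such a rule on the cell $B$. Refining $P$ can only enlarge $K_\delta(P)$.

### 4.2 Closed partitions

**Definition 4.1.** A *test* for $P$ is a triple $(x,B,a)$ with $x\in K_\delta(P)$, $B\in P$ and $a\in A$, such that $x_B(a)>0$ and $U(a,\cdot)$ is not constant on $B$. Its *weight* is $x_B(a)$. A partition with no test is *closed*.

**Lemma 4.2.** *If $P$ is closed, then the rules $y^t$ of every $\delta$-BIC policy all lie in $K_\delta(P)$.*

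*Proof.* We show by induction on $t$ that the law of $H_t$ given $\theta_0=\theta$ depends only on the cell of $\theta$. This holds for $t=1$, because $H_1$ is the seed.

Suppose it holds for $t$. Since $\pi^t$ is a function of $H_t$, the rule $y^t$ is constant on cells. It is also $\delta$-obedient, so $y^t\in K_\delta(P)$. Fix a cell $B$. As there is no test, $U(a,\cdot)$ is constant on $B$ whenever $y^t_B(a)>0$. So all states in $B$ give the same law to $H_t$, and the same conditional law to the next observation. They therefore give the same law to $H_{t+1}$. ∎

### 4.3 Systematic sampling

Let $\mu$ be a distribution on $A$. Cut $[0,1)$ into half-open intervals of lengths $\mu(a)$, one for each $a\in A$, and draw $\omega$ uniformly from $[0,1)$. The *systematic sample of length $N$* is the sequence whose $j$-th term, for $1\le j\le N$, is the joint action whose interval contains $(\omega+j/N)\bmod1$.

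**Lemma 4.3.** *Each term has law $\mu$, and each $a$ occurs at least $\lfloor N\mu(a)\rfloor$ times.*

*Proof.* Each of the $N$ points is uniform on $[0,1)$, and each half-open subinterval of length $1/N$ contains one of them. ∎

## 5 Bayesian Exploration with deterministic utilities

### 5.1 The plan

The following plan is computed before the first round. It is defined for every $\delta\ge0$ with $K_\delta(\{\Theta\})\neq\emptyset$. This includes $\delta=0$. Indeed, the finite game with utilities averaged over $\psi$ has a mixed equilibrium (Nash, 1951), and playing it in every state is $0$-obedient.

> **Plan.** Start with $P_1=\{\Theta\}$.
>
> While $P_k$ has a test, choose a test $(x^k,B_k,a^k)$ of maximum weight $p_k$. Obtain $P_{k+1}$ from $P_k$ by splitting $B_k$ according to the value of $U(a^k,\cdot)$.
>
> On reaching a closed partition $P_{r+1}$, let $x^{r+1}$ maximize $F$ over $K_\delta(P_{r+1})$.

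Each split adds a cell, so $r\le|\Theta|-1$. Lemma 4.2 gives $\mathrm{OPT}_\delta\le F(x^{r+1})$.

To find a test of maximum weight, or to see that there is none, maximize $x_B(a)$ over $K_\delta(P_k)$ for each pair $(B,a)$ with $U(a,\cdot)$ non-constant on $B$. The whole plan thus takes at most $|\Theta|^2|A|+1$ linear programs of polynomial size.

### 5.2 Putting it together: proof of Theorem 3.2

Compute the plan for $\delta=0$.

> **Policy.** Keep a current cell $\hat B$, initially $\Theta$.
>
> In phase $k=1,\dots,r$, recommend a fresh systematic sample of length $\lceil1/p_k\rceil$ from $x^k_{\hat B}$, one term per round. If $\hat B=B_k$, then at the end of the phase replace $\hat B$ by the piece of $B_k$ that matches the observed value of $U(a^k,\theta_0)$.
>
> Phase $r+1$ consists of all remaining rounds. In each of them, recommend a fresh draw from $x^{r+1}_{\hat B}$.

If $\hat B=B_k$ in phase $k$, then $a^k$ is played at least once by Lemma 4.3, so the update is well defined. By induction, throughout phase $k$ the set $\hat B$ is the cell of $P_k$ that contains $\theta_0$.

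The phase lengths do not depend on the state. By Lemma 4.3, the rule of every round in phase $k$ is therefore exactly $x^k$. Each $x^k$ is $0$-obedient, so the policy is BIC.

Every round of the last phase earns $F(x^{r+1})\ge\mathrm{OPT}_0$, and every earlier round loses at most $1$. Hence
$$T\cdot\mathrm{OPT}_0-\mathrm{REW}(\pi)\ \le\ C:=\sum_{k=1}^r\lceil1/p_k\rceil.\tag{2}$$
Given the plan, a round requires only locating one point among $|A|$ intervals and possibly updating $\hat B$. ∎

## 6 Bayesian Exploration with stochastic utilities

With noise, $\hat B$ may be the wrong cell. The margin $\delta$ absorbs this error.

### 6.1 Playing a rule on an approximate cell

**Lemma 6.1.** *Let $x\in K_\delta(P)$ and $0<\beta\le\min(1,\delta\psi_{\min})$. Let $\hat B$ be a random cell of $P$ with $\Pr[\theta\notin\hat B\mid\theta_0=\theta]\le\beta$ for all $\theta$. Then the rule $y_\theta=\mathbb E[x_{\hat B}\mid\theta_0=\theta]$ is $0$-obedient, and $F(y)\ge F(x)-\beta$.*

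*Proof.* We can write $y_\theta=(1-\beta)x_\theta+\beta z_\theta$, where $z_\theta$ is a mixture of the distributions $x_{\theta'}$, $\theta'\in\Theta$. This gives the bound on $F(y)$.

Both $x_\theta(a)$ and $z_\theta(a)$ lie in $[0,\bar x(a)/\psi_{\min}]$, so $|y_\theta(a)-x_\theta(a)|\le\delta\bar x(a)$. Utility differences lie in $[-1,1]$. Replacing $x$ by $y$ therefore lowers the left side of (1) by at most $\delta\sum_{a:a_i=b}\bar x(a)$, which leaves it nonnegative. ∎

### 6.2 Putting it together: proof of Theorem 3.3

The first-round rule of any policy is the same in all states. So if $K_\delta(\{\Theta\})$ is empty, no $\delta$-BIC policy exists, and it suffices to repeat any rule in $K_0(\{\Theta\})$. Otherwise, compute the plan for $\delta$.

Let $\zeta$ be the least nonzero value of $\|U(a,\theta)-U(a,\theta')\|_\infty$ over all $a,\theta,\theta'$, or $1$ if there is none. Put
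$$\beta=\min\Big(\frac1T,\ \delta\psi_{\min}\Big),\qquad m=\Big\lceil\frac2{\zeta^2}\ln\frac{2(n+1)|\Theta|}{\beta}\Big\rceil.$$
Run the policy of Section 5.2 with two changes.

- Phase $k\le r$ has length $\lceil m/p_k\rceil$. If $\hat B=B_k$, then $a^k$ is played at least $m$ times by Lemma 4.3.
- The update selects a piece of $B_k$ whose value of $U(a^k,\cdot)$ is nearest in $\|\cdot\|_\infty$ to the average of the first $m$ observations of $a^k$ in that phase.

In phase $k$ the set $\hat B$ is always a cell of $P_k$, so the policy is well defined even after an error. It runs in polynomial time per round and does not use the noise distributions.

Fix $\theta_0=\theta$, and suppose that phase $k$ starts with $\theta\in\hat B=B_k$. Given the past and the phase's draw $\omega$, the recommendations of the phase are fixed. The $m$ observations are then independent with mean $U(a^k,\theta)$. The update is correct unless some coordinate of their average errs by at least $\zeta/2$.

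Hoeffding's inequality (1963) says that an average of $m$ independent $[0,1]$-valued variables deviates from its mean by at least $s$ with probability at most $2e^{-2ms^2}$. The update thus fails with probability at most
$$2(n+1)e^{-m\zeta^2/2}\le\beta/|\Theta|.$$
Summing over the phase of the first failure gives $\Pr[\theta\notin\hat B\mid\theta_0=\theta]\le\beta$ in every round.

The cell $\hat B$ is determined before the randomness of its phase is drawn. So each round of phase $k$ has the rule $y_\theta=\mathbb E[x^k_{\hat B}\mid\theta_0=\theta]$. By Lemma 6.1 the policy is BIC, and each round of the last phase earns at least $F(x^{r+1})-\beta\ge\mathrm{OPT}_\delta-1/T$. Hence
$$T\cdot\mathrm{OPT}_\delta-\mathrm{REW}(\pi)\ \le\ 1+\sum_{k=1}^r\lceil m/p_k\rceil.\tag{3}$$
Only $m$ depends on $T$, and $m=O(\log T)$ with a constant determined by the utility structure and $\delta$. ∎

## 7 Conclusions and open questions

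Under deterministic utilities, the rules attainable by BIC policies are exactly the points of $K_0(P_{r+1})$. Lemma 4.2 gives one inclusion. The other holds because any point of this polytope can be played in the last phase. In particular $\mathrm{OPT}_0=F(x^{r+1})$, and the explorable actions of MSSW can be read off from the same polytope.

Two issues raised by MSSW are not addressed here: competing with $\mathrm{OPT}_0$ under noise, where Lemma 6.1 has no margin to use, and exploiting a succinct representation of the game.

## Appendix A. The explicit constants

### A.1 Comparison with the parameter of MSSW

Fix $\delta$ with $K_\delta(\{\Theta\})\ne\emptyset$. The phase signals $S_\ell$ of MSSW are functions of the state, so they correspond to partitions $Q_\ell$, which we now describe. Let $Q_1=\{\Theta\}$, and put
$$w_\ell(a,\theta)=\max_{x\in K_\delta(Q_\ell)}x_\theta(a),\qquad E_\ell(\theta)=\{a:w_\ell(a,\theta)>0\}.$$
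Two states share a cell of $Q_{\ell+1}$ when they have the same set $E_\ell$ and the same vector $U(a,\cdot)$ for each $a$ in it. Let $q_\ell$ be the least positive value of $w_\ell$. For $\delta=0$, the parameter of MSSW is $p^*_{\rm sig}=\min_{\ell\le|A|}q_\ell$.

Each $Q_{\ell+1}$ refines $Q_\ell$. To see this, assume it for smaller indices, so that $E_j(\theta)\subseteq E_\ell(\theta)$ for $j\le\ell$. States $\theta,\theta'$ in one cell of $Q_{\ell+1}$ then have equal vectors $U$ on every such $E_j(\theta)$. If they share a cell of $Q_j$, they also have the same $E_j$, and so they share a cell of $Q_{j+1}$. Starting from $j=1$, they share a cell of $Q_\ell$.

Consequently there is a least $L\ge1$ with $Q_{L+2}=Q_{L+1}$. Define $q^*=\min_{\ell\le L}q_\ell$. Claim 5.13 of MSSW would give $L\le|A|$, and whenever that holds we have $q^*\ge p^*_{\rm sig}$.

**Lemma A.1.** *Every weight in the plan satisfies $p_k\ge q^*$. In particular, the constant in (2) satisfies*
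$$C\le(|\Theta|-1)\lceil1/q^*\rceil\le|A|^2|\Theta|/q^*.$$

*Proof.* The partition $Q=Q_{L+1}$ is closed, because it equals $Q_{L+2}$. It refines every $P_k$, by induction. Indeed, if $Q$ refines $P_k$, then $x^k\in K_\delta(Q)$. Closedness makes $U(a^k,\cdot)$ constant on each cell of $Q$ inside $B_k$, so $Q$ refines $P_{k+1}$.

Fix $k\le r$. Then $P_k$ refines $Q_1$, but it does not refine $Q_{L+1}$, which splits $B_k$. So for some $\ell\le L$ it refines $Q_\ell$ but not $Q_{\ell+1}$. Take $\theta,\theta'$ in one cell of $P_k$ that are separated by $Q_{\ell+1}$. They have the same set $E_\ell$, so $U(a,\theta)\ne U(a,\theta')$ for some $a\in E_\ell(\theta)$. Some $x\in K_\delta(Q_\ell)\subseteq K_\delta(P_k)$ has $x_\theta(a)\ge q_\ell$. This gives a test for $P_k$ of weight at least $q^*$.

The last inequality of the lemma follows from $\lceil1/q^*\rceil\le2/q^*$ if $|A|\ge2$, and from $q^*=1$ if $|A|=1$. ∎

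### A.2 The minimum cannot stop at phase $|A|$

Consider the example of Section 1, with $f$ equal to the agent's utility and $\delta=0$. Suppose a rule recommends action 2 with probability $z_j$ in state $\theta_j$. The rule is obedient exactly when
$$\varepsilon(z_1-z_2)+\tfrac14z_3-\tfrac34z_4\ge0.\tag{4}$$
This is the constraint for action 2. The constraint for action 1 only asks that the same expression be at least $-\tfrac12$.

By (4), both $(P_k)$ and $(Q_\ell)$ follow the three splits described in Section 1 and end in singletons. We have $q_1=q_2=1$ and $q_3=2\varepsilon$. Thus $L=3>|A|$, the printed constant is $|A|^2|\Theta|/p^*_{\rm sig}=16$, and $\mathrm{OPT}_0=\mathbb E\max_af(a,\theta_0)$.

Take any BIC policy. Let $s_t$ be the probability, in state $\theta_3$, that action 2 has been recommended by round $t$, with $s_0=0$. This probability is the same in $\theta_4$, since only action 2 distinguishes the two states. In round $t$ we have $z_3\le s_t$ and $z_4\ge s_t-s_{t-1}$. So (4) gives $s_t\le2\varepsilon+\frac32s_{t-1}$, and hence $s_t\le4\varepsilon\big((3/2)^t-1\big)$.

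For $\varepsilon=\frac18(2/3)^T$ we get $s_T\le\frac12$. State $\theta_3$ alone then contributes regret at least $T\cdot\frac14\cdot\frac12\cdot\frac14=T/32$, and the other states contribute nonnegative regret. This exceeds $16$ once $T>512$.

### A.3 The separation parameter must include the reward

Take two agents with actions $\{1,2\}$, three equally likely states $+,-,\circ$, and $\delta=1/4$. Both agents get $0$ if their actions differ. If their actions match, both get $1$ in states $\pm$ and $1/2$ in state $\circ$. In states $\pm$, the reward is Bernoulli with mean $\frac12\pm\varepsilon$ at $(1,1)$ and mean $\frac12\mp\varepsilon$ at $(2,2)$. All other rewards are $0$.

The agents' utilities have separation $1/2$, and the numbers $q_\ell$ do not depend on $\varepsilon\in(0,1/4)$. The explicit formula of MSSW would therefore give regret $O(\log T)$ uniformly in $\varepsilon$.

Any policy that recommends only matching actions is $\delta$-BIC, and such a policy can learn the state with vanishing error. So $\mathrm{OPT}_\delta=\mathbb E\max_af(a,\theta_0)$.

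Now set $\varepsilon=1/(8\sqrt T)$ and take any policy. Each round adds at most
$$2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$$
to the Kullback–Leibler divergence between the histories in states $+$ and $-$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance stays below $1/2$ through round $T$. In each round, the probabilities of missing the best joint action in these two states therefore sum to at least $1/2$. Each miss costs at least $2\varepsilon$, so the regret is at least $T\varepsilon/3=\sqrt T/24$.
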